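\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\ve}{\varepsilon}
\newcommand{\Dl}{\Delta}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Mloc}{\mathcal{M}^2_{\mathrm{loc}}}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[subsection]

\begin{document}

\title[Convergence of semimartingale stochastic approximation]
{A Short Proof of the Convergence of the Semimartingale
Stochastic Approximation Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Lazrieva, Sharia and Toronjadze on
the almost sure convergence of the solution $z$ of a Robbins--Monro type SDE.
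The process $1+z^2$ is divided by the ordinary exponential of its whole
relative drift, taken with its sign. The result is a positive
supermartingale, because $1+x\le e^x$, and the theorem is read off from its
limit. No theorem on convergence sets, multiplicative decomposition or
stochastic exponential is used.
\end{abstract}

\maketitle
\tableofcontents

\setcounter{section}{-1}
\numberwithin{equation}{section}
\section{Introduction}

Robbins and Monro \cite{RM} proposed in 1951 a recursion for finding the zero
of a function from noisy measurements. In 1965 Gladyshev \cite{G} derived its
almost sure convergence from Doob's supermartingale theorem, and in 1971
Robbins and Siegmund \cite{RS} turned this argument into a general result on
``almost supermartingales''. Markov and diffusion procedures were treated by
Lyapunov functions in the book of Nevel'son and Khas'minskii \cite{NK}. For
models with martingale noise, which cover discrete and continuous time
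together, see Valkeila and Melnikov \cite{VM}.

Lazrieva, Sharia and Toronjadze \cite{LST97}, \cite{LST} allowed both the
regression function and the noise to be random fields, so that recursive
estimators for semimartingale models are included. Their data, on a filtered
space $(\Omega,\cF,(\cF_t)_{t\ge0},P)$ with the usual conditions, are:
\begin{enumerate}
\item[a)] predictable processes $H(u)=(H_t(u))_{t\ge0}$, $u\in\mathbb R$;
\item[b)] locally square integrable martingales $M(u)=(M(t,u))_{t\ge0}$,
$u\in\mathbb R$;
\item[c)] a predictable increasing process $K$, with jump part $K^d$.
\end{enumerate}
The procedure is a solution on $[0,\infty)$ of the equation
\begin{equation}\label{sde}
 z_t=z_0+\int_0^t H_s(z_{s-})\,dK_s+\wt M_t,
 \qquad \wt M_t=\int_0^t M(ds,z_{s-}),
\end{equation}
with $\cF_0$-measurable $z_0$. Here $M(u)$ is either a fixed process $m$ or a
sum of stochastic integrals whose integrands depend on $u$, and $\wt M$ is
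obtained by putting $u=z_{s-}$ in these integrands. As in \cite{LST}, the
solution is assumed to exist, with $\wt M\in\Mloc$.

The main theorem of \cite{LST} (Theorem 1.2.1 there and below) states that
$z_t\to0$ a.s.\ under either of two groups of conditions. This note proves
it under the same conditions. The idea is to put the restoring drift into
the exponent of the discount factor, together with the perturbations. A
single supermartingale then shows that $(1+z^2)e^{G}$ has a finite limit,
where the increasing process $G$ measures the accumulated restoring drift.
Both factors are at least $1$, so both converge, and the theorem follows.

Subsection 1.1 constructs the supermartingale and subsection 1.2 proves the
theorem. Subsection 1.3 compares the argument with earlier ones, and
subsection 1.4 contains examples. The last two are not needed for the proof.

We write $f\circ K_t=\int_{(0,t]}f_s\,dK_s$ for Stieltjes integrals,
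$f\cdot X$ for stochastic integrals, and $[x]^\pm=\max(\pm x,0)$. Only the
following textbook facts are used (see \cite[Ch.~I]{JS}).
\begin{enumerate}
\item[(F1)] Let $X$ be a semimartingale. Then $dX^2=2X_-\,dX+d[X]$. A
predictable finite variation process $F$ with constant $F_0$ is locally
bounded, and
\[
 d[F,X]=\Dl F\,dX,\qquad d(FX)=F\,dX+X_-\,dF.
\]
\item[(F2)] The integral of a locally bounded predictable process with
respect to a local martingale is a local martingale. So is $[M]-\la M\ra$
for $M\in\Mloc$.
\item[(F3)] A nonnegative local martingale starting at $1$ is a
supermartingale (Fatou). A nonnegative c\`adl\`ag supermartingale has a.s.\ a
finite limit at infinity (Doob).
\end{enumerate}

\numberwithin{equation}{subsection}
\section{Convergence}

\subsection{An exponential supermartingale}

\begin{lemma}\label{lem}
Let $Y\ge1$ be a semimartingale with $dY=Y_-\,dR+dN$, where $R$ is a
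predictable process of finite variation, $R_0=0$, and $N$ is a local
martingale. Then $S=e^{-R}\,Y/Y_0$ is a positive supermartingale.
\end{lemma}

\begin{proof}
By (F1),
\[
 d(e^{-R}Y)=e^{-R}\,dN+Y_-\big(e^{-R}\,dR+de^{-R}\big).
\]
In the bracket the continuous parts cancel, and the mass at a point $t$ is
\[
 e^{-R_t}\big(1+\Dl R_t-e^{\Dl R_t}\big)\le0 .
\]
Hence $S=L-J$, where $J$ is increasing, $J_0=0$, and
$L=1+(e^{-R}/Y_0)\cdot N$ is a local martingale by (F2). Since $S>0$, we have
$0\le J\le L$. So $L$ is a supermartingale by (F3), each $J_t$ is integrable,
and $S$ is a supermartingale.
\end{proof}

\subsection{Main theorem}

In the notation of \cite{LST}, let
\[
 V_t^-(u)=2uH_t(u),\qquad V_t^+(u)=H_t^2(u)\Dl K_t
\]
(these superscripts are only labels), and put $V=V^-+V^+$. The conditions of
\cite{LST} are as follows. They are to hold a.s., for all $t\ge0$,
$u\in\mathbb R$ and $0<\ve\le1$, with nonnegative predictable processes $B$,
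$C$, $D$.

\begin{enumerate}
\item[(A)] $H_t(0)=0$, and $uH_t(u)<0$ if $u\ne0$.
\smallskip
\item[(B)] $d\la M(u)\ra_t=h_t(u)\,dK_t$, where $h_t(u)\le B_t(1+u^2)$ and
$B\circ K_\infty<\infty$.
\smallskip
\item[(B$'$)] $M(u)\equiv m$ and $\la m\ra_\infty<\infty$.
\smallskip
\item[(I)] (i) $I_{\{\Dl K_t\ne0\}}|H_t(u)|\le C_t(1+|u|)$, where
$C\circ K_t<\infty$ and $C^2\Dl K\circ K^d_\infty<\infty$;

\noindent (ii) $\inf\limits_{\ve\le|u|\le1/\ve}|V^-(u)|\circ K_\infty=\infty$.
\smallskip
\item[(II)] (i) $[V_t^-(u)I_{\{\Dl K_t\ne0\}}+V_t^+(u)]^+\le D_t(1+u^2)$,
where $D\circ K^d_\infty<\infty$;

\noindent (ii) $\inf\limits_{\ve\le|u|\le1/\ve}
\big\{|V^-(u)|I_{\{\Dl K=0\}}+[V^-(u)I_{\{\Dl K\ne0\}}+V^+(u)]^-\big\}
\circ K_\infty=\infty$.
\end{enumerate}

\begin{remark}\label{conv}
Two conventions are tacit in \cite{LST} and are used in the proof given
there. First, $h$ is the version of the density computed from the integrands
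of $M(u)$, so that $d\la\wt M\ra_t=h_t(z_{t-})\,dK_t$. Second, the integrals
in (ii) diverge at infinity, that is, over every interval $(T,\infty)$. This
is automatic when they are finite over bounded intervals, and
Example~\ref{ex3} shows that (ii) has to be read in this way.
\end{remark}

\begin{theorem}\label{main}
Assume {\rm(A)}, one of {\rm(B)}, {\rm(B$'$)}, and one of {\rm(I)},
{\rm(II)}. Then $z_t\to0$ a.s.\ as $t\to\infty$.
\end{theorem}

\begin{proof}
Under (I) put $q=2C^2\Dl K$ and $w=|V^-|$. Under (II) put
$q=DI_{\{\Dl K\ne0\}}$ and let $w$ be the expression in braces in (II)(ii).
Since $V^-\le0$ by (A), in both cases (i) gives
\begin{equation}\label{drift}
 V_t(u)\le q_t(1+u^2)-w_t(u),\qquad q\circ K_\infty<\infty .
\end{equation}

Let $Y=1+z^2$ and $F=H(z_-)\circ K$. By \eqref{sde} and (F1),
\[
 dY=V(z_-)\,dK+d\la\wt M\ra+dN,
\]
where $N=2(z_-+\Dl F)\cdot\wt M+[\wt M]-\la\wt M\ra$ is a local martingale by
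(F2). Thus Lemma~\ref{lem} applies with $R=Q-G$, where
\[
 Q=q\circ K+\frac1{Y_-}\circ\la\wt M\ra,\qquad
 G=\Big(q-\frac{V(z_-)}{Y_-}\Big)\circ K ,
\]
and by (F3) the process $Ye^{G-Q}$ has a.s.\ a finite limit.

Fix a path on which this limit exists and the conditions hold (for all
$\ve=1/n$). The function $Q$ increases to a finite limit, its second term
being at most $B\circ K_\infty$ under (B) and at most $\la m\ra_\infty$ under
(B$'$). Therefore
\[
 (1+z_t^2)\,e^{G_t}\quad\text{has a finite limit as }t\to\infty .
\]
By \eqref{drift}, $dG\ge w(z_-)Y_-^{-1}\,dK\ge0$. It follows that
$G_\infty<\infty$, and then that $z_t^2$ has a finite limit. If this limit
were not $0$, there would be $\ve=1/n$ and $T$ with
$\ve\le|z_{t-}|\le1/\ve$ for all $t>T$, and (ii) would give
\[
 G_\infty\ge\frac1{1+\ve^{-2}}\int_{(T,\infty)}\;
 \inf_{\ve\le|u|\le1/\ve}w_t(u)\,dK_t=\infty .
\]
Hence $z_t\to0$.
\end{proof}

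Ville's inequality $P\{\sup_t S_t\ge\lambda\}\le1/\lambda$, valid for a
nonnegative supermartingale with $S_0=1$, turns the same construction into a
bound that is uniform in time.

\begin{corollary}
Under the conditions of Theorem~\ref{main}, with $w$ and $Q$ as in its proof,
for each $x>0$ the following holds with probability at least $1-e^{-x}$:
\[
 \log\frac{1+z_t^2}{1+z_0^2}
 +\int_0^t\frac{w_s(z_{s-})}{1+z_{s-}^2}\,dK_s\le Q_t+x
 \quad\text{for all }t\ge0 .
\]
\end{corollary}

\subsection{Relation to earlier proofs}

The formula for $dz^2$, Doob's theorem and the final use of (ii) are shared
with the earlier proofs. The simplification is in the central step, which
shows that $z^2$ converges and that the accumulated restoring drift is
finite. Two routes through this step are standard.

a) \emph{The multiplicative route} of \cite{LST} is the closest to the
present one. The drift of $z^2$ is written as a difference $A^1-A^2$ of
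increasing processes, in one way for (I) and in another for (II). The
enlarged process $1+z^2+A^2$ is factored into two Dol\'eans exponentials by
the multiplicative decomposition theorem \cite[Ch.~2, \S5]{LS}. An estimate
of the jumps shows that the martingale factor is positive, and a further
quoted lemma compares the other factor with its stochastic logarithm. This
gives a theorem on convergence sets, which is applied to $z^2$ through a
corollary. Above, this whole chain is replaced by one use of the product
rule and the inequality $1+x\le e^x$.

b) \emph{The additive route} is that of \cite{RS}; a recent detailed account
is in \cite[\S3]{NP}. One discounts the multiplicative perturbation and
subtracts the additive one. Positivity is lost, and is restored by stopping
before the subtracted term exceeds a given level. One then lets the level
tend to infinity, and treats the restoring drift as a further additive term.
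In continuous time the subtracted term may jump over the level. This is met
either by extra hypotheses (see \cite[Remark~1.1.1]{LST} on the version in
\cite{LS}) or by a finer localization (cf.\ \cite[\S\S3--4]{LR}). Above,
nothing is subtracted, so positivity is never lost and these stopping times
do not appear.

The ingredients are classical. Discounting one plus a Lyapunov function by a
deterministic exponential is a device of \cite{NK}, related to that of
\cite{G}. Measuring the drift relative to $1+z_-^2$ is taken from \cite{LST}.
For continuous $R$, the process in Lemma~\ref{lem} is the exponential local
martingale familiar from Markov process theory (see, e.g., \cite{PR}), and in
general the lemma is an elementary one-sided substitute for the
multiplicative decomposition. No novelty is claimed for it as an isolated
fact. What I have not seen elsewhere is its use with the signed exponent
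$Q-G$ to obtain both conclusions of the central step from one limit.

\subsection{Examples}

\begin{example}[Discrete time]
The same argument proves the Robbins--Siegmund theorem without stopping
times. Let $X_n,\beta_n,\xi_n,\zeta_n$ be finite, nonnegative and
$\cF_n$-measurable, with
\[
 E(X_{n+1}\mid\cF_n)\le(1+\beta_n)X_n+\xi_n-\zeta_n .
\]
Put $Y_n=1+X_n$ and $r_n=\beta_n+\xi_n-\zeta_n/Y_n$. Then
\[
 E(Y_{n+1}\mid\cF_n)\le Y_n(1+r_n)\le Y_ne^{r_n},
\]
so $Y_nY_0^{-1}\exp(-\sum_{i<n}r_i)$ is a positive supermartingale. Hence,
a.s.\ on the set $\{\sum(\beta_n+\xi_n)<\infty\}$, the sequence
$Y_n\exp(\sum_{i<n}\zeta_i/Y_i)$ has a finite limit. On this set, therefore,
$\sum\zeta_n/Y_n<\infty$, the sequence $X_n$ converges, and
$\sum\zeta_n<\infty$.
\end{example}

\begin{example}[Convergence sets]
Theorem 1.1.1 of \cite{LST}, which was not used above, also follows from
Lemma~\ref{lem}. Let $X=X_0+A^1-A^2+N\ge0$, with $A^1,A^2$ predictable and
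increasing from $0$ and $N$ a local martingale. Take $Y=1+X+A^2$ and
$R=Y_-^{-1}\circ A^1$. Then a.s.\ on $\{R_\infty<\infty\}$ the process $Y$
has a finite limit. So does the increasing process $A^2\le Y$, and hence so
does $X$.
\end{example}

\begin{example}[Divergence on a bounded interval]\label{ex3}
Let $K_t=t$ and $M(t,u)=W_{t\wedge2}-W_{t\wedge1}$, where $W$ is a Wiener
process. Let $H_t(u)=-u/(1-t)$ for $t<1$ and $H_t(u)=-ue^{-t}$ for $t\ge1$.
Conditions (A), (B) and (I)(i) hold, and the integral in (I)(ii) is infinite,
but only on account of the interval $(0,1)$. The unique solution equals
$z_0(1-t)$ on $[0,1]$ and tends to $\int_1^2\exp(-e^{-s})\,dW_s$, which is
a.s.\ nonzero. So the theorem would be false without the second convention of
Remark~\ref{conv}.
\end{example}

\end{document}
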